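\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE \bf
A Short Convergence and Robustness Proof for a\\ Hybrid Battery Estimator Under Uniform Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the two theorems of Khennoune, Tran, Dinh, Van Gorp, and Moze on their online estimator for a second-order Th\'evenin battery. The hypotheses are unchanged: the RC parameters and the open-circuit voltage map are known, this map has positive slope, the state of charge (SOC) stays in $[0,1]$, and the current is bounded and piecewise continuous, jumps at least once, and excites the regression windows uniformly. Without disturbances, the series resistance estimate is exact from the first jump on, and the state and capacity errors decay exponentially. With small bounded disturbances, and current jumps whose root-mean-square size is bounded away from zero, the same holds up to errors proportional to the disturbance bound. The proof uses the fact that Coulomb counting preserves the normal equations of the latest regression. This gives exact scalar formulas for the SOC and inverse-capacity errors at every time from the first update on, so that neither matrix-norm estimates nor a propagation of bounds between updates is needed.
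\end{abstract}

\section{INTRODUCTION}
\label{intro}

A battery management system has to infer the state of charge (SOC), the capacity, and the resistance of a cell from its current and terminal voltage. These tasks are coupled. Counting charge yields the SOC only if the capacity is known, while reading the SOC from the open-circuit voltage (OCV) requires the ohmic and polarization drops to be removed first. A guarantee for a joint estimator must account for this coupling.

Regression between charge and SOC is an established way of estimating capacity; see~\cite{plett,kim} for total least-squares versions. For systems that are linear in the unmeasured states, work~\cite{kj1} introduced hybrid observers that follow the model and are periodically reset by a least-squares fit over a window. Paper~\cite[Prop.~3.1]{kj2} studied their response to measurement errors, bounding the estimation error first at the resets and then between them. Recently, Khennoune, Tran, Dinh, Van Gorp, and Moze~\cite{source} designed a hybrid estimator for the second-order Th\'evenin model, which fits the series resistance to current jumps and resets the SOC and capacity by a windowed regression. For known RC parameters and OCV map, and under excitation conditions, their Theorem~1 gives nominal exponential convergence and their Theorem~2 gives robustness to small bounded disturbances.

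The proofs in~\cite{source} are the only ones of these theorems that we know of. Their central part has two stages, as in~\cite{kj2}. The error at an update is bounded through the norms of an inverse Gram matrix and of the regressor. This bound is then carried to the next update by integrating the error dynamics, with a new set of constants. Both stages are performed once for each theorem.

We replace the two stages by one identity. In the charge--SOC plane, an update selects a least-squares line, and Coulomb counting moves the estimate \emph{along that same line}. The residual therefore stays orthogonal to constants and to the charge until the next update, and the two errors can be read off exactly (Lemma~\ref{lem:line}). Both theorems of~\cite{source} then follow, under their original hypotheses, from the Cauchy--Schwarz inequality and a single bound on the data error (Theorem~\ref{thm:main}).

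The tools are classical. Centering the regressor is the textbook way to fit a line~\cite{draper}, and multiplying a recursive least-squares error by the accumulated excitation is also standard~\cite{ljung}. Treating a state as a known integral plus an unknown constant is the principle of parameter estimation-based observers~\cite{pebo}. We keep from~\cite{source}, and prove again, the elementary bounds for the resistance, the polarization voltages, the OCV inversion, and the reciprocal that gives the capacity. That the nominal case can be obtained from the perturbed one is noted in~\cite[Remark~6]{source}. Our contribution is the shorter route through Lemma~\ref{lem:line}. The identification over rests in~\cite{source} plays no role in either theorem and is not discussed.

\emph{Notations.} Vectors are columns, and $|\cdot|$ is the Euclidean norm. The error of an estimate $\hat z$ of $z$ is $\tilde z:=z-\hat z$. Angle brackets denote an average, i.e., a sum or integral with nonnegative weights of total mass one. If $\av{f^2}>0$, the Cauchy--Schwarz inequality gives
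\begin{equation}\label{eq:cs}
    \frac{|\av{fg}|}{\av{f^2}}\leq\frac{\sup|g|}{\av{f^2}^{1/2}}.
\end{equation}

\section{SYSTEM DESCRIPTION}
\label{sec:model}

The battery model of~\cite{source}, with process disturbances $d_1,d_2,d_3$ and voltage noise $w$, reads
\begin{subequations}\label{eq:battery}
\begin{align}
    \dot x_1&=-\theta u+d_1,\label{eq:x1}\\
    \dot x_2&=-ax_2+g_1u+d_2,\\
    \dot x_3&=-bx_3+g_2u+d_3,\\
    y&=p(x_1)-x_2-x_3-R_su+w.\label{eq:y}
\end{align}
\end{subequations}
The state $x=(x_1,x_2,x_3)$ consists of the SOC and two polarization voltages. The current $u$ and the voltage $y$ are measured. The series resistance $R_s>0$ and the capacity $Q=1/\theta>0$ are unknown constants. The RC parameters $a,b,g_1,g_2>0$ are known, and so is the OCV map $p\in C^1([0,1])$. As in~\cite{source}, we require $m_p:=\min_{[0,1]}p'>0$.

\begin{assumption}
\label{ass:operation}
The signals $u,d_1,d_2,d_3,w$ are piecewise continuous, and $u$ has at least one jump but only finitely many in any bounded interval. For all $t\geq0$, we have $x_1(t)\in[0,1]$ and
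$$
    |u(t)|\leq\overline u,\qquad
    |d_i(t)|\leq\overline d_i,\qquad
    |w(t)|\leq\overline w.
$$
\end{assumption}

We write $\overline d:=\overline d_1+\overline d_2+\overline d_3+\overline w$. The \emph{nominal case} is $\overline d=0$.

\section{ESTIMATION SCHEME}
\label{sec:scheme}

\subsection{Online Estimator}

We recall the estimator of~\cite{source}. Its states are right-continuous, $(\cdot)^+$ marks a value just after a reset, and all initial estimates are arbitrary.

\subsubsection{Polarization Voltages}

The two RC branches are simulated in open loop:
\begin{equation}\label{eq:pol}
    \dot{\hat x}_2=-a\hat x_2+g_1u,\qquad
    \dot{\hat x}_3=-b\hat x_3+g_2u.
\end{equation}

\subsubsection{Series Resistance from Current Jumps}

Denote by $t_1<t_2<\cdots$ the times at which $u$ jumps, and set $\delta z_k:=z(t_k^+)-z(t_k^-)$ for any signal $z$. Fix $\mu\geq0$ and $S(0)=0$. Between jumps, $\hat R_s$ is constant and $\dot S=-\mu S$. At $t_k$,
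\begin{equation}\label{eq:Rs}
\begin{aligned}
    S^+&=S+\delta u_k^2,\\
    \hat R_s^+&=\hat R_s-(\delta u_k/S^+)(\delta y_k+\hat R_s\delta u_k).
\end{aligned}
\end{equation}
For $t\geq t_1$, let $\av{\cdot}_t$ be the average over $\{k:t_k\leq t\}$ with weights proportional to $e^{-\mu(t-t_k)}$. The root-mean-square jump size is $\rho(t):=\av{\delta u^2}_t^{1/2}>0$.

\subsubsection{SOC and Capacity}

Let $\Pi_p$ be the nearest-point projection of $\R$ onto $[p(0),p(1)]$. The SOC indicated by the voltage is
\begin{equation}\label{eq:xm}
    x_{1m}:=p^{-1}(\Pi_p(\overline y)),\quad
    \overline y:=y+\hat x_2+\hat x_3+\hat R_su.
\end{equation}
Fix $T,T_u>0$ and $\tau_0\geq t_1+T$. For $j=0,1,\ldots$, the update time $\tau_j:=\tau_0+jT_u$ has the window $W_j:=[\tau_j-T,\tau_j]$. Once $j$ is given, $\av{\cdot}$ without a subscript is the time average over $W_j$. With the charge $q(t):=\int_0^tu(s)ds$, put
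$$
    \phi_j(\tau):=(1,\,q(\tau_j)-q(\tau)),\qquad
    M_j:=\av{\phi_j\phi_j^\top}.
$$
The remaining estimates obey
\begin{subequations}\label{eq:est}
\begin{align}
    t\neq\tau_j:&\quad \dot{\hat x}_1=-\hat\theta u,\quad\dot{\hat\theta}=0,
    \label{eq:flow}\\
    t=\tau_j:&\quad (\hat x_1^+,\hat\theta^+)=M_j^{-1}\av{\phi_jx_{1m}},
    \label{eq:reset}
\end{align}
\end{subequations}
and $\hat Q:=1/\hat\theta$ (any finite value if $\hat\theta=0$).

The excitation conditions are those of~\cite[Assumptions~3 and~5]{source}. The second is not needed in the nominal case.

\begin{assumption}
\label{ass:pe}
For some $\alpha>0$, every window satisfies $M_j\geq\alpha I$.
\end{assumption}

\begin{assumption}
\label{ass:jumps}
For some $\rho_0>0$, we have $\rho\geq\rho_0$ on $[t_1,\infty)$.
\end{assumption}

\subsection{Exponential Stability and Robustness of Online Estimator}

The following lemma covers an update time and the interval after it at once.

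\begin{lemma}
\label{lem:line}
Under Assumptions~\ref{ass:operation} and~\ref{ass:pe}, fix $t\in[\tau_j,\tau_{j+1})$. Define the centered charge $\psi:=\av{q}-q$ and the data error
$$
    \varepsilon(\tau):=x_1(\tau)-x_{1m}(\tau)+\int_\tau^td_1(s)ds,
    \qquad\tau\in W_j.
$$
Then, $\av{\psi^2}\geq\alpha$ and
\begin{equation}\label{eq:exact}
    \tilde\theta(t)=\frac{\av{\psi\varepsilon}}{\av{\psi^2}},
    \qquad
    \tilde x_1(t)=\av{\varepsilon}+\tilde\theta(t)\psi(t).
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi=\phi_j^\top v$ with $v:=(\psi(\tau_j),1)$, so $\av{\psi^2}=v^\top M_jv\geq\alpha$. By~\eqref{eq:flow}, both $\hat\theta$ and $\hat x_1+\hat\theta q$ are constant on $[\tau_j,\tau_{j+1})$. Hence the residual
$$
    \nu(\tau):=\hat x_1(t)+\hat\theta(t)(q(t)-q(\tau))-x_{1m}(\tau)
$$
is the same function of $\tau$ as for $t=\tau_j$, where~\eqref{eq:reset} says that $\av{\phi_j\nu}=0$. In particular, $\av{\nu}=\av{\psi\nu}=0$. By~\eqref{eq:x1},
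$$
    \varepsilon(\tau)=x_1(t)+\theta(q(t)-q(\tau))-x_{1m}(\tau),
$$
so that $\varepsilon-\nu=\tilde x_1(t)+\tilde\theta(t)(\psi-\psi(t))$. Since $\av{\psi}=0$, averaging this identity against $\psi$ and against $1$ gives~\eqref{eq:exact}.
\end{proof}

Parts (i) and (ii) below are Theorems~1 and~2 of~\cite{source}.

\begin{theorem}
\label{thm:main}
Let the estimator~\eqref{eq:pol}--\eqref{eq:est} be applied to the model of Section~\ref{sec:model} under Assumptions~\ref{ass:operation} and~\ref{ass:pe}, and let $\lambda:=\min\{a,b\}$.

(i) If $\overline d=0$, then $\hat R_s=R_s$ on $[t_1,\infty)$, and there are $c>0$ and $\overline t\geq\tau_0$ with
$$
    |(\tilde x(t),\tilde Q(t))|\leq ce^{-\lambda t},\qquad\forall t\geq\overline t.
$$

(ii) If Assumption~\ref{ass:jumps} holds, then $|\tilde R_s|\leq2\overline w/\rho_0$ on $[t_1,\infty)$, and there are $c,\gamma,r>0$ and $\overline t\geq\tau_0$, independent of the disturbances and noise, such that $\overline d\leq r$ implies
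$$
    |(\tilde x(t),\tilde Q(t))|\leq ce^{-\lambda t}+\gamma\overline d,\qquad\forall t\geq\overline t.
$$
\end{theorem}

\begin{proof}
\emph{Series resistance.} As $x$ is continuous,~\eqref{eq:y} gives $\delta y_k=-R_s\delta u_k+\delta w_k$, and~\eqref{eq:Rs} becomes $S^+\tilde R_s^+=S\tilde R_s+\delta u_k\delta w_k$. Thus $S\tilde R_s$ and $S$ both start at zero and decay at rate $\mu$, and they jump by $\delta u_k\delta w_k$ and $\delta u_k^2$, respectively. Taking their quotient and using~\eqref{eq:cs},
\begin{equation}\label{eq:Rerr}
    |\tilde R_s(t)|=\frac{|\av{\delta u\,\delta w}_t|}{\av{\delta u^2}_t}
    \leq\frac{2\overline w}{\rho(t)},\qquad t\geq t_1.
\end{equation}
This proves both claims about $R_s$. In case (i), read $1/\rho_0$ as $0$ from now on.

\emph{Data error.} Let $L:=T+T_u$ and $t\in[\tau_j,\tau_{j+1})$, so that $W_j\subset[\max\{t_1,t-L\},t]$. From $\dot{\tilde x}_2=-a\tilde x_2+d_2$ and $\dot{\tilde x}_3=-b\tilde x_3+d_3$, we get for all $\tau\geq0$
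\begin{equation}\label{eq:polerr}
    |\tilde x_2(\tau)|+|\tilde x_3(\tau)|\leq E_0e^{-\lambda\tau}+\overline d/\lambda,
\end{equation}
where $E_0:=|\tilde x_2(0)|+|\tilde x_3(0)|$. The map $p^{-1}\circ\Pi_p$ is $(1/m_p)$-Lipschitz and sends $p(x_1)$ to $x_1$, so
$$
    m_p|x_{1m}-x_1|\leq|\overline y-p(x_1)|=|w-\tilde x_2-\tilde x_3-\tilde R_su|.
$$
By~\eqref{eq:Rerr} and~\eqref{eq:polerr}, the data error of Lemma~\ref{lem:line} therefore satisfies
\begin{equation}\label{eq:eta}
    \sup_{W_j}|\varepsilon|\leq\eta(t):=c_0e^{-\lambda t}+\gamma_0\overline d,
\end{equation}
with $c_0:=E_0e^{\lambda L}/m_p$ and $\gamma_0:=L+(1+1/\lambda+2\overline u/\rho_0)/m_p$.

\emph{SOC and capacity.} Since $|\psi(t)|\leq\overline uL$, Lemma~\ref{lem:line} and~\eqref{eq:cs} give, for all $t\geq\tau_0$,
\begin{equation}\label{eq:iss}
    |\tilde\theta(t)|\leq\frac{\eta(t)}{\sqrt\alpha},\qquad
    |\tilde x_1(t)|\leq\Big(1+\frac{\overline uL}{\sqrt\alpha}\Big)\eta(t).
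\end{equation}
Choose $r>0$ and $\overline t\geq\tau_0$ with $c_0e^{-\lambda\overline t}+\gamma_0r\leq\theta\sqrt\alpha/2$. For $\overline d\leq r$ and $t\geq\overline t$, we then have $\hat\theta\geq\theta/2$, whence $|\tilde Q|=|\tilde\theta|/(\theta\hat\theta)\leq2Q^2|\tilde\theta|$. Also, $|\tilde x_2|+|\tilde x_3|\leq m_p\eta$ by~\eqref{eq:polerr}. Adding up,
$$
    |(\tilde x(t),\tilde Q(t))|
    \leq\Big(1+m_p+\frac{\overline uL+2Q^2}{\sqrt\alpha}\Big)\eta(t),
$$
which, by~\eqref{eq:eta}, is the required bound in both cases.
\end{proof}

\begin{remark}
The constants $\gamma$ and $r$ do not depend on the initial errors, and~\eqref{eq:Rerr}--\eqref{eq:iss} hold for any $\overline d$. The proof also covers three variants mentioned in~\cite{source}. Updates may be skipped, provided that the accepted windows satisfy Assumption~\ref{ass:pe} and $T_u$ is replaced by a finite bound on the gaps between them. The $t_k$ may be any nonempty subset of the jumps, with $t_1$ and $\rho$ defined from that subset. Finally, if $w$ is continuous at each $t_k$, the equality in~\eqref{eq:Rerr} gives $\tilde R_s=0$ on $[t_1,\infty)$, and Assumption~\ref{ass:jumps} can be dropped.
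\end{remark}

\section{ILLUSTRATION}
\label{sec:illu}

Formula~\eqref{eq:exact} also shows what determines the accuracy of the capacity estimate. Let $\sigma_j:=\av{\psi^2}^{1/2}$ be the standard deviation of the charge over $W_j$; its square appears as $\det M_j$ in the proof of~\cite[Lemma~3]{source}. Under the hypotheses of Lemma~\ref{lem:line},~\eqref{eq:cs} gives
$$
    \frac{|\tilde\theta(\tau_j)|}{\theta}\leq\frac{\sup_{W_j}|\varepsilon|}{\sigma_j/Q}.
$$
In words, the relative error is at most the error in the SOC data divided by the spread of SOC that the current produces over the window.

Take $Q=72000$~(C) and $T=300$~(s), as in~\cite{source}, and a window on which $u=20$~(A) and $|\varepsilon|\leq10^{-3}$. Then $\sigma_j=6000/\sqrt{12}\approx1732$~(C), so the relative errors after this update are below $4.2\%$ for $\theta$ and $4.4\%$ for $Q$. The matrix-norm estimate in~\cite{source} multiplies the same data error by $\sqrt{1+\overline u^2T^2}/\alpha$ in place of $1/\sigma_j$. The top-left entry of $M_j$ is $1$, so $\alpha\leq1$, and that factor exceeds $6000$ in these units. By comparison, $1/\sigma_j<6\times10^{-4}$.

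\section{CONCLUSION}
\label{sec:conc}

We proved the convergence and robustness theorems of~\cite{source} together, under their original hypotheses. Because Coulomb counting leaves the fitted line unchanged, the SOC and inverse-capacity errors are explicit weighted integrals of one data error at all times from the first update on. A single bound on that data error then controls the state error and, for small disturbances and large times, the capacity error.

\end{document}
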